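\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Testing for Network Externalities with Two Observations and Unrestricted Pair Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Do people link because they have friends in common, or because they are alike in ways the researcher cannot see? This paper answers the question from two independent observations of one network. Every pair of agents has its own unrestricted effect, constant across the observations, and equilibrium selection is arbitrary. The paper proposes a randomization test of ``no externalities'' that controls size in finite samples. Its power is derived for logistic shocks and a fixed number of known externality statistics, quadratic or local, with coefficients common to all pairs. The main finding holds when the total externality on each link is bounded, by any constant. In that case the test is consistent whenever any test has vanishing errors, even one designed with knowledge of every pair effect and of the selection rule. The proof rests on an inequality for all binary logit games, which also identifies the sign of a scalar externality. No such guarantee is possible with one observation, or with unrestricted pair-specific coefficients.
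\end{abstract}

\section{Introduction}
This paper proposes a test for strategic link formation that places no restriction on unobserved heterogeneity across pairs. Social networks contain many triangles. One explanation is an externality: a common friend makes a link more valuable. Another is homophily: the three agents are simply alike. A policy that creates a few links can reshape the network in the first case but not in the second. When pair effects are unrestricted, one observation of the network cannot tell the two apart.

Can two observations? Auerbach (2022, Application 6) points out that without externalities, two observations are draws from one independent-link model. His randomization procedure then controls size whatever the pair effects are. His power results do not cover this application, because under the alternative the links are dependent and the two networks have the same marginals. Power is hard to study here. There may be exponentially many equilibria, and the rule that selects among them may correlate distant links or be designed to hide the externality.

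Section 2 sets out the model and relates the problem to earlier work. Section 3 recalls the randomization procedure. Section 4 introduces a statistic that asks whether links tend to be present in the observation where their externality is larger.

A key result, Theorem 3, compares the test with an oracle. Suppose that shocks are logistic, that the externality is a linear combination of finitely many known quadratic or local statistics, and that the total externality on each link is bounded. If any test can separate the equilibrium from independent links with vanishing errors, then the proposed test is consistent. This holds for every array of pair effects and every selection rule. The bound need not be small, so no weak dependence condition is imposed, and it may grow with the network at a polynomial cost.

The intuition is as follows. A network can be selected only when it is an equilibrium, so the probability that it is a best response to itself is at least the probability of observing it. Best responses to a different, independently drawn network have independent links, and so predict the observed network poorly when its links are dependent. Each network is therefore explained better by its own incentives than by those of the other. With logistic shocks, the pair effects cancel from the sum of the two comparisons. What remains is the test statistic.

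Section 5 gives three demonstrations for transitivity. The first finds the detection boundary in terms of the pair effects. The second is an example in which tests based on operator norms never reject and the proposed test is consistent. The third shows that the externality coefficients cannot be left as unrestricted as the pair effects. Proofs are in the appendix.

\section{Framework}
\subsection{Model}
There are $N$ agents and a set $\cL$ of feasible links, which may be directed and may include every pair. Other links are fixed at known values. A network is a vector $d\in\{0,1\}^{\cL}$. The surplus from link $e$ is $u_e(d)-\varepsilon_e$, where
\[
u_e(d)=\mu_e+\gamma'c_e(d).
\]
The pair effects $\mu_e\in\mathbb R$ are unknown and unrestricted. The statistic $c_e(d)\in\mathbb R^k$ is a known function of the links other than $e$, and $\gamma\in\mathbb R^k$ is unknown. A network is an \emph{equilibrium} if
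\begin{equation}\label{eq}
d_e=\one\{u_e(d)\ge\varepsilon_e\}\quad\text{for every }e\in\cL.
\end{equation}
For undirected links this is pairwise stability with transfers. For directed links it is a necessary condition for Nash equilibrium, which is all that is used.

\begin{assumption}
The shocks $\varepsilon_e$ are independent and standard logistic. A random network satisfies \eqref{eq} almost surely and has law $P$. The data $D_1,D_2$ are independent draws from $P$.
\end{assumption}

The selection rule may depend in any way on all of the shocks and on outside randomness.

\subsection{Testing problem}
The problem is to test
\[
H_0:\gamma=0\qquad\text{against}\qquad H_1:\gamma\ne0.
\]
Up to limits, the null contains every law with independent links. In particular it contains every point mass. A level-$\alpha$ test that uses one observation must therefore reject each network with probability at most $\alpha$, and so has power at most $\alpha$.

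The closest work is Auerbach (2022), which poses the two-observation problem and establishes size, and Pelican and Graham (2022). The latter give an exact, locally best test from one network under arbitrary selection, with heterogeneity limited to agent effects and observed groups. Gao and Li (2026) give finite-sample confidence sets without fixed effects, and Gao, Li and Xu (2026) study identification with agent effects. Graham (2016) and Dano, Graham and Sbai Sassi (2026) allow unrestricted pair effects in longer panels. There, links respond to the previous period's network, so no equilibrium has to be selected. Honor\'e and de Paula (2021) and Chesher, Rosen and Zhang (2024) study identification in two-player games with fixed effects. The limit theory of Leung and Moon (2026) restricts both the strength of spillovers and selection. I know of no earlier power guarantee with simultaneous choices, unrestricted pair effects and unrestricted selection.

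Several ingredients are borrowed. The bound \eqref{dom} on outcome probabilities is that of Tamer (2003) and Ciliberto and Tamer (2009), and Koh (2022) exploits its logit form. The inequality $\gamma'E[T]\ge0$ below is familiar for exogenous regressors (Manski 1987; Shi, Shum and Song 2018). Here it is shown to hold, summed over links, when the regressors are equilibrium outcomes. Daskalakis, Dikkala and Kamath (2019) difference two samples to remove unknown means when testing Ising models.

\subsection{Example applications}
\subsubsection{Application 1: transitivity}
Let $c_{ij}(d)=\sum_l d_{il}d_{jl}$ count common friends. This is the example in Auerbach (2022), with logistic shocks and a common coefficient. An equilibrium exists almost surely for either sign of $\gamma$: maximize $\sum_e(\mu_e-\varepsilon_e)d_e$ plus $\gamma$ times the number of triangles.

\subsubsection{Application 2: popularity and reciprocity}
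The vector $c_{ij}$ may include the number of other links of $i$ and $j$ or, in a directed network, the reverse link $d_{ji}$. Multiplying a statistic by observed attributes of the pair lets its coefficient vary with those attributes.

\subsubsection{Application 3: other binary games}
The index $e$ need not be a link. It may be a household that adopts a technology in response to its neighbors, or a firm that enters a market. Then $\mu_e$ is an unrestricted fixed effect in a two-period panel.

\section{Randomization procedure}
The procedure is that of Auerbach (2022). Independently for each $e$, swap $D_{e,1}$ and $D_{e,2}$ with probability $1/2$. Call the result $(D_1^*,D_2^*)$, and write $P^*$ and $E^*$ for probability and expectation over the swaps. Let
\[
\Delta=D_1-D_2,\qquad M=(D_1+D_2)/2.
\]
The swaps fix $M$ and give the nonzero entries of $\Delta$ independent fair signs. The level-$\alpha$ test based on a statistic $W$ rejects if
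\begin{equation}\label{test}
P^*\big(W(D_1^*,D_2^*)\ge W(D_1,D_2)\big)\le\alpha.
\end{equation}
Under $H_0$ the swaps preserve the law of the data, so the size is at most $\alpha$ (Lehmann and Romano 2005, Section 15.2). This does not require the shocks to be logistic or to have the same distribution across links.

\section{A test based on changes in incentives}
\subsection{Specification}
Define
\[
T=\sum_{e}\Delta_e\big[c_e(D_1)-c_e(D_2)\big],\qquad V=E^*[T^*T^{*\prime}],\qquad W=T'V^{+}T,
\]
where $T^*=T(D_1^*,D_2^*)$ and $V^+$ is the pseudoinverse. The proposed test is \eqref{test} with this $W$. Since $E^*W^*\le k$, Markov's inequality shows that it rejects whenever $W\ge k/\alpha$. The power results below also hold for this conservative rule.

For transitivity, viewing $\Delta$ and $M$ as symmetric matrices with zero diagonals,
\[
T=\operatorname{tr}(\Delta^2M),\qquad V=2\sum_{i,j,l}\Delta_{ij}^2\Delta_{il}^2M_{jl}^2.
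\]
No pair effect is estimated and no equilibrium is computed.

\subsection{Consistency}
\subsubsection{Assumptions and constructions}
Theorem 1 allows any statistics $c_e$. The other theorems use the following.

\begin{assumption}
One of two cases holds.

\emph{Quadratic case.} Each $c_e$ is a multilinear polynomial of degree at most two, and each $\partial c_e/\partial d_f$ involves at most two links.

\emph{Local case.} Each $c_e$ is an arbitrary function of at most $m$ links, and each link enters at most $m$ of these functions.
\end{assumption}

Applications 1 and 2 are quadratic. Application 3 is local, with any nonlinear response, when neighborhoods have bounded size.

The strength of the externality is measured as follows. Let $\Lambda$ be the logistic distribution function and $\pi_e(d)=\Lambda(u_e(d))$. In the quadratic case, put $J_{ef}=\partial u_e/\partial d_f$ and $\bar J_{ef}=\max\{|J_{ef}|,|J_{fe}|\}$. A set of networks $\cD$ has \emph{exposure at most $L$} if
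\begin{equation}\label{expo}
\sum_f\bar J_{ef}(a)\max\{b_f,\pi_f(b)\}\le L\quad\text{for all }e\in\cL\text{ and }a,b\in\cD.
\end{equation}
In the local case, every set has exposure at most $L$ if each $u_e$ varies by at most $L$ across all networks. For transitivity, the networks with maximum degree at most $\bar d$ have exposure at most $2|\gamma|\bar d$. The test does not use $\cD$ or $L$.

Three quantities appear in the results:
\begin{align*}
S&=\gamma'T=\sum_e\Delta_e\big[u_e(D_1)-u_e(D_2)\big],\\
Q&=E^*\sum_e\Delta_e^2\big[u_e(D_1^*)-u_e(D_2^*)\big]^2,\\
\cE&=-\ln\max_q\sum_d\sqrt{P(d)q(d)},
\end{align*}
where the maximum is over all laws $q$ with independent links. In words, $S$ is the statistic in the direction of the true coefficient, and $Q$ bounds its randomization variance up to a constant. For transitivity, $Q=\gamma^2V/2$. The number $\cE$ is the Bhattacharyya distance from the equilibrium law to the null.

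Below, $C$ and $c$ are positive constants. They are absolute in the quadratic case and depend only on $m$ in the local case. Limits are along arbitrary sequences of models with $k$, $m$ and $\alpha\in(0,1)$ fixed.

\subsubsection{Consistency}
The first result says that selection cannot hide dependence from $T$.

\begin{theorem}
Under Assumption 1,
\[
E\exp(-S/4)\le\exp(-\cE),\qquad\text{and hence}\qquad\gamma'E[T]\ge4\cE.
\]
Moreover, $\cE>0$ unless every $u_e$ is a constant function.
\end{theorem}

When $k=1$ and some $c_e$ is not constant, the sign of $\gamma$ is therefore the sign of $E[T]$. This holds for every network size, array of pair effects and selection rule.

A large statistic is not enough for power, because its reference distribution might be wider still. The second result rules this out.

\begin{theorem}
Under Assumptions 1 and 2, let $\cD$ have exposure at most $L$, where $L\ge1$. For every $t\ge0$,
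\[
\Pr\big(D_1,D_2\in\cD\ \text{ and }\ Q>CL^4\max\{S,t\}\big)\le13\exp(-t/2).
\]
\end{theorem}

The theorem compares realized values. Neither $S$ nor $Q$ need obey a law of large numbers. Together the two theorems give the main result.

\begin{theorem}
Under Assumptions 1 and 2, let $\cD$ have exposure at most $L$, where $L\ge1$.
\begin{enumerate}
\item[(a)] The proposed statistic satisfies
\[
\Pr\Big(D_1,D_2\in\cD\ \text{ and }\ W<\frac{\cE}{CL^4}\Big)\le14\exp(-\cE/2).
\]
\item[(b)] Every test of $H_0$ with size at most $\alpha'$ has power at most $\alpha'+\sqrt{1-\exp(-4\cE)}$ against $P$.
\item[(c)] Suppose $P(\cD)\to1$. The power of the proposed test tends to one if $\cE/L^4\to\infty$. If $L$ is bounded, it tends to one whenever there exists any sequence of tests with size tending to zero and power tending to one.
\end{enumerate}
\end{theorem}

The competing tests in (b) and (c) may be tailored to $\mu$, $\gamma$ and the selection rule. Thus, at bounded exposure, this knowledge does not enlarge the set of alternatives that can be detected with vanishing errors. For transitivity with fixed $\gamma$ and maximum degree $O(\ln N)$, the proposed test needs $\cE/\ln^4N\to\infty$, where an oracle needs $\cE\to\infty$.

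The exponential bound leaves room for some inertia in selection. Suppose $D_1$ and $D_2$ each have law $P$ but have mutual information $\mathcal I$. By the data processing inequality, the event in (a) has probability at most $(\mathcal I+\ln2)/(\cE/2-\ln14)$ when the denominator is positive. The first claim in (c) thus survives if $\mathcal I=o(\cE)$.

The last theorem expresses power in terms of $Q$, which can be computed from the data for any given $\gamma$.

\begin{theorem}
Under Assumptions 1 and 2, let $\cD$ have exposure at most $L$ and $P(\cD)>0$.
\begin{enumerate}
\item[(a)] If $L\ge1$, $P(\cD)\to1$ and $Q/L^8\to\infty$ in probability, then $S$ and $W$ tend to infinity in probability. The power of the proposed test tends to one.
\item[(b)] If $L\le c$, then $\cE\le C\,E[Q\mid D_1,D_2\in\cD]+\frac32\ln(1/P(\cD))$.
\end{enumerate}
\end{theorem}

\section{Three demonstrations}
All three concern Application 1 with logistic shocks.

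The first locates the detection boundary. Suppose infeasible links are absent and each link lies in at most $n\ge1$ feasible triangles. Let $p_e=\Lambda(\mu_e)$ and
\[
\Theta=\sum_{i,j,l}p_{ij}(1-p_{ij})\,p_{il}(1-p_{il})\,p_{jl},
\]
where the sum is over ordered triples that form a feasible triangle.

\begin{proposition}
Under Assumption 1, the following hold for all pair effects and selection rules. If $|\gamma|n$ is bounded and $\gamma^2\Theta\to\infty$, then with probability tending to one the proposed test rejects and $T$ has the sign of $\gamma$. If $|\gamma|n\le c/2$ and $\gamma^2\Theta\to0$, then every level-$\alpha$ test has power at most $\alpha+o(1)$.
\end{proposition}

With bounded pair effects and all links feasible, the boundary is $|\gamma|\asymp N^{-3/2}$. With bounded pair effects, bounded $n$ and order $N$ feasible triangles, it is $|\gamma|\asymp N^{-1/2}$.

The second demonstration shows that a new statistic is needed. Divide the agents into triads, let only links within triads be feasible, and take $\mu_e=0$ and $\gamma=1$. The proposed test is consistent by Proposition 1. However, any change of signs on the three links of a triad multiplies $\Delta_{ij}$ by $s_0s_is_j$ for some signs $s_0,s_i,s_j$. Every swap therefore amounts to changing the signs of rows and columns of $\Delta$. This preserves the $2\to2$ norm, the $\infty\to1$ norm and its semidefinite relaxation. The randomization tests based on them always have p-value one.

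The third demonstration concerns the model as written in Auerbach (2022), in which each pair has its own coefficient $\gamma_e$. Theorem 3 does not extend that far.

\begin{proposition}
Divide the agents into triads, each with one link fixed as present and two feasible links. All other links are absent. There is $c'>0$ with the following property. For any sequence of level-$\alpha$ tests based on two observations, there are equilibrium laws with coefficients $\gamma_e\in\{-1,0,1\}$ and $\cE\ge c'N$ against which the power is at most $\alpha+o(1)$.
\end{proposition}

\section{Conclusion}
Two observations separate externalities from unrestricted pair heterogeneity in logit models, whatever the selection rule. For quadratic or local statistics with bounded exposure, one randomization test is consistent against every alternative that any test detects with vanishing errors. The power results need logistic shocks, and the test needs pair effects that do not change between observations. The constants and the powers of $L$ have not been optimized. Other shock distributions, time effects and estimation of the size of $\gamma$ are not treated.

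\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Auerbach, E. (2022). Testing for differences in stochastic network structure. \emph{Econometrica} 90, 1205--1223.

Chesher, A., A. Rosen and Y. Zhang (2024). Robust analysis of short panels. arXiv:2401.06611.

Ciliberto, F. and E. Tamer (2009). Market structure and multiple equilibria in airline markets. \emph{Econometrica} 77, 1791--1828.

Dano, K., B. Graham and Y. Sbai Sassi (2026). Homophily and transitivity in dynamic network formation. arXiv:2609.14049.

Daskalakis, C., N. Dikkala and G. Kamath (2019). Testing Ising models. \emph{IEEE Transactions on Information Theory} 65, 6829--6852.

Gao, W. and M. Li (2026). Single-network finite-sample inference in strategic network formation models. arXiv:2607.27505.

Gao, W., M. Li and Z. Xu (2026). Tractable identification of strategic network formation models with unobserved heterogeneity. arXiv:2603.08634.

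Graham, B. (2016). Homophily and transitivity in dynamic network formation. NBER Working Paper 22186.

Honor\'e, B. and \'A. de Paula (2021). Identification in simple binary outcome panel data models. \emph{Econometrics Journal} 24, C78--C93.

Koh, P. (2022). Estimating discrete games of complete information: bringing logit back in the game. arXiv:2205.05002.

Lehmann, E. and J. Romano (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

Leung, M. and H. R. Moon (2026). Normal approximation in large network models. \emph{Review of Economic Studies}.

Manski, C. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55, 357--362.

Pelican, A. and B. Graham (2022). An optimal test for strategic interaction in social and economic network formation between heterogeneous agents. arXiv:2009.00212.

Shi, X., M. Shum and W. Song (2018). Estimating semi-parametric panel multinomial choice models using cyclic monotonicity. \emph{Econometrica} 86, 737--761.

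Tamer, E. (2003). Incomplete simultaneous discrete response model with multiple equilibria. \emph{Review of Economic Studies} 70, 147--165.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\par}

\appendix
\section{Proofs}
\subsection{Theorem 1}
Let $\psi(u)=\ln(1+\exp u)$. For networks $a$ and $b$, define
\[
K(a,b)=\exp\Big(\sum_e\big[b_eu_e(a)-\psi(u_e(a))\big]\Big).
\]
Thus $K(a,\cdot)$ is the law of the best response to $a$. Its links are independent with probabilities $\pi_e(a)$. The probability that $d$ is an equilibrium is $K(d,d)$, so
\begin{equation}\label{dom}
P(d)\le K(d,d).
\end{equation}
Also $P(d)>0$, because sufficiently extreme shocks make $d$ the only equilibrium.

Write $S(a,b)$ and $Q(a,b)$ for the values of $S$ and $Q$ at the data $(a,b)$. Let $\rho(a,b)=\ln[P(b)/K(a,b)]$. The definition of $K$ and \eqref{dom} give
\begin{equation}\label{key}
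S(a,b)=\ln\frac{K(a,a)K(b,b)}{K(a,b)K(b,a)}\ge\rho(a,b)+\rho(b,a).
\end{equation}

\begin{proof}[Proof of Theorem 1]
By \eqref{key}, the Cauchy--Schwarz inequality and symmetry,
\[
E\exp(-S/4)\le E\exp\big(-\rho(D_1,D_2)/2\big)=E\sum_b\sqrt{P(b)K(D_1,b)}\le\exp(-\cE).
\]
The last step holds because $K(D_1,\cdot)$ has independent links. Jensen's inequality gives $E[S]\ge4\cE$.

If $\cE=0$, then $P$ has independent links. Since $u_e$ does not involve $d_e$, it follows that $E[S]=0$. Taking expectations in \eqref{key} gives $0\ge2\sum_aP(a)\operatorname{KL}(P\,\|\,K(a,\cdot))$, where KL is the Kullback--Leibler divergence. Hence $K(a,\cdot)=P$ for every $a$, and every $u_e$ is constant.
\end{proof}

\subsection{Theorem 2}
Write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The first lemma is a standard step in proofs of the Hanson--Wright inequality.

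\begin{lemma}
Let $\xi$ be a vector of independent fair signs. If $A$ is a square matrix with zero diagonal and $\|A\|\le1/6$, then $E\exp(\xi'A\xi)\le\exp(16\|A\|_F^2)$.
\end{lemma}

\begin{proof}
Let $\tilde\xi$ be an independent copy of $\xi$ and $g$ an independent standard normal vector. The decoupling inequality (Vershynin 2018, Theorem 6.1.1) states that $EF(\xi'A\xi)\le EF(4\xi'A\tilde\xi)$ for convex $F$ and $A$ with zero diagonal. Using $\cosh s\le\exp(s^2/2)$ twice,
\[
E\exp(4\xi'A\tilde\xi)\le E\exp(8\|A\tilde\xi\|^2)=E\exp(4g'A\tilde\xi)\le E\exp(8\|A'g\|^2).
\]
The right side is $\prod_i(1-16\sigma_i^2)^{-1/2}$, where the $\sigma_i$ are the singular values of $A$. Finally, $(1-s)^{-1/2}\le\exp(s)$ on $[0,1/2]$.
\end{proof}

Let $H(a,b)=-\ln\sum_d\sqrt{K(a,d)K(b,d)}$ be the distance between the best responses to $a$ and to $b$. The next lemma collects the facts needed about networks with independent links.

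\begin{lemma}
Under Assumption 2 there is $C_0\ge1$, absolute in the quadratic case and depending only on $m$ in the local case, with the following properties. Let $\cD$ have exposure at most $L$ and let $z\in\cD$. Draw $x,y$ independently from $K(z,\cdot)$, and put $I=\one\{x,y\in\cD\}$.
\begin{enumerate}
\item[(a)] $\gamma'V\gamma\le C_0Q$ at every pair of networks.
\item[(b)] If $0\le\eta\le1/(C_0L)$, then $E\big[I\exp\big(\eta S(x,y)-C_0\eta^2Q(x,y)\big)\big]\le1$.
\item[(c)] If $L\ge1$, then $E\big[I\exp\big(Q(x,y)/(C_0L^2)-H(z,x)-H(z,y)\big)\big]\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Delta=x-y$, $M=(x+y)/2$, $r_e=u_e(x)-u_e(y)$ and $v_e=\pi_e(z)(1-\pi_e(z))$. The $\Delta_e^2$ are independent Bernoulli variables with means $2v_e$. Given $M$, we have $\Delta_e=|\Delta_e|\xi_e$ with independent fair signs $\xi_e$. Conditional expectation given $M$ is therefore $E^*$.

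Direct calculation shows that $H(z,x)$ is the sum over $e$ of
\[
\tfrac12\psi(u)+\tfrac12\psi(u+s)-\psi(u+s/2),\qquad u=u_e(z),\quad s=u_e(x)-u_e(z).
\]
This expression increases as $s$ moves away from zero. We have $\psi''(u)=v_e$ and $|\psi'''|\le\psi''$, so for $|s|\le1$ it is at least $\exp(-1)v_es^2/8\ge v_es^2/22$. The same holds for $y$. Since $\min\{1,(s-s')^2\}\le2\min\{1,s^2\}+2\min\{1,s'^2\}$,
\begin{equation}\label{hell}
H(z,x)+H(z,y)\ge\frac1{44}\sum_ev_e\min\{1,r_e^2\}.
\end{equation}

\emph{Quadratic case.} Write $J=J(M)$ and $\bar J=\bar J(M)$. The midpoint rule is exact for quadratics, so
\[
r=J\Delta,\qquad S=\Delta'J\Delta,\qquad Q=\sum_{e,f}J_{ef}^2\Delta_e^2\Delta_f^2.
\]
The matrix $J$ has zero diagonal. Thus $\gamma'V\gamma=\sum_{e<f}(J_{ef}+J_{fe})^2\Delta_e^2\Delta_f^2\le2Q$, which gives (a).

Let $G$ be the event that, for every $e$,
\[
\sum_f\bar J_{ef}|\Delta_f|\le2L\qquad\text{and}\qquad\sum_f\bar J_{ef}v_f\le L.
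\]
It is determined by $M$. Entrywise, $\bar J\le(\bar J(x)+\bar J(y))/2$, $|\Delta_f|\le x_f+y_f$ and $v_f\le\pi_f(z)$. So \eqref{expo} gives $I\le\one_G$. On $G$, the matrix with entries $|\Delta_e|J_{ef}|\Delta_f|$ has absolute row and column sums at most $2L$, and hence norm at most $2L$. For $\eta\le1/(12L)$, Lemma 1 gives $E^*\exp(\eta S)\le\exp(16\eta^2Q)$ on $G$. This proves (b).

For (c), let $\lambda=1/(176L^2)$ and $B_{ef}=\sqrt{v_e}J_{ef}|\Delta_f|$. On $G$ we have $|r_e|\le2L$, so the right side of \eqref{hell} is at least $\lambda\|B\xi\|^2$. Also on $G$, the Cauchy--Schwarz inequality gives, for any vector $w$,
\[
\|Bw\|^2\le\sum_ev_e\,2L\sum_f|J_{ef}|w_f^2\le2L^2\|w\|^2.
\]
The off-diagonal part of $B'B$ is a difference of two positive semidefinite matrices of norm at most $2L^2$. It therefore has norm at most $2L^2$, and its squared Frobenius norm is at most $2L^2\|B\|_F^2$. Applying Lemma 1 to $-\lambda$ times this matrix gives, on $G$,
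\begin{equation}\label{small}
E^*\exp(-\lambda\|B\xi\|^2)\le\exp\big(-\lambda(1-32\lambda L^2)\|B\|_F^2\big)\le\exp(-\lambda\|B\|_F^2/2).
\end{equation}

It remains to compare $\|B\|_F^2=\sum_ev_es_e$ with $Q=\sum_e\Delta_e^2s_e$, where $s_e=\sum_fJ_{ef}^2\Delta_f^2$. On $G$, $s_e\le4L^2$. Fix $R\subseteq\cL$. Define $s_e^R$ by keeping the terms of $s_e$ for which $f$ and the links involved in $J_{ef}$ all lie outside $R$, and capping the sum at $4L^2$. Then $s_e^R$ depends only on links outside $R$. Put $\theta=\lambda/8$. Conditioning on those links and using $\exp(s)-1\le2s$ on $[0,1]$,
\[
E\exp\Big(\theta\sum_{e\in R}\Delta_e^2s_e^R-4\theta\sum_{e\in R}v_es_e^R\Big)\le1.
\]
The second sum is at most $\|B\|_F^2$, and on $G$ the cap does not bind. Now let $R$ contain each link independently with probability $1/4$. Each term of $Q$ enters the first sum with probability at least $\frac14(\frac34)^3>\frac1{10}$. Jensen's inequality over $R$ gives
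\[
E\big[\one_G\exp\big(\theta Q/10-\lambda\|B\|_F^2/2\big)\big]\le1.
\]
Together with \eqref{hell} and \eqref{small}, this proves (c). The value $C_0=14080$ serves for all three parts.

\emph{Local case.} Let $N_e$ consist of $e$ and the links that enter $c_e$. Each $N_e$ meets at most $m(m+1)$ others. So the links can be given $\chi=(m+1)^2$ colors in such a way that links of one color have disjoint sets $N_e$.

Given $M$, the variables $X_e=\Delta_er_e$ have mean zero, satisfy $|X_e|\le L$, and are independent within a color. Moreover $S=\sum_eX_e$ and $Q=\sum_eE^*X_e^2$. The Cauchy--Schwarz inequality over colors gives $E^*S^2\le\chi Q$, which is (a). If $\chi\eta L\le1$, then $E^*\exp(\chi\eta X_e)\le\exp(\chi^2\eta^2E^*X_e^2)$. H\"older's inequality over colors gives $E^*\exp(\eta S)\le\exp(\chi\eta^2Q)$, which is (b).

For (c), put $Y_e=E^*X_e^2/(352L^2)$ and $Z_e=v_er_e^2/(44L^2)$. Both lie in $[0,1]$ and depend only on links in $N_e$. Since $\Delta_e$ is independent of $r_e$, we have $EY_e=EZ_e/4$. Therefore
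\[
E\exp(Y_e-Z_e)\le1+2EY_e-EZ_e/2=1.
\]
Independence within colors and H\"older's inequality give $E\exp(\sum_e(Y_e-Z_e)/\chi)\le1$. By \eqref{hell}, $\sum_eZ_e\le H(z,x)+H(z,y)$. This proves (c), and $C_0=352\chi$ serves for all three parts.
\end{proof}

\begin{proof}[Proof of Theorem 2]
The proof introduces a third draw, which lets Lemma 2 be transferred to the equilibrium law. It has three steps. Fix $t>0$ and $\eta=1/(22C_0^2L^2)$.

The first step is the transfer. Let $x,y,z$ be independent draws from $P$, and let $I=\one\{x,y,z\in\cD\}$. Each of the following has expectation at most one:
\begin{align}
&\exp\big(-\rho(z,x)\big),\label{v1}\\
&\exp\big(H(x,y)-\tfrac12\rho(x,z)-\tfrac12\rho(y,z)\big),\label{v2}\\
&I\exp\big(Q(x,y)/(C_0L^2)-H(z,x)-H(z,y)-\rho(z,x)-\rho(z,y)\big),\label{v3}\\
&I\exp\big(\eta S(x,y)-C_0\eta^2Q(x,y)-\rho(z,x)-\rho(z,y)\big).\label{v4}
\end{align}
For \eqref{v1}, sum over $x$. For \eqref{v2}, sum over $z$ and use the definition of $H$. In \eqref{v3} and \eqref{v4}, the factor $\exp(-\rho(z,x)-\rho(z,y))$ turns $P(x)P(y)$ into $K(z,x)K(z,y)$, and Lemma 2 applies.

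Call a triple \emph{regular} if all four quantities are at most $\exp(t)$ for all six of its orderings. By Markov's inequality, three independent draws fail to be regular with probability at most $24\exp(-t)$.

The second step is deterministic. Let $(a,a',b)\in\cD^3$ be regular, with $S(a,b)\le t$ and $S(a',b)\le t$. Put $\tau=\max\{t,S(a,a')\}$. By \eqref{v1}, all six values of $\rho$ on the triple are at least $-t$. By \eqref{key}, the four that involve $b$ are then at most $2t$, and all six are at most $2\tau$. By \eqref{v2}, all three values of $H$ are at most $3\tau$. By \eqref{v3}, all three values of $Q$ are at most $11C_0L^2\tau$. Now \eqref{v4} with $z=b$ gives
\[
\eta S(a,a')\le11C_0^2L^2\eta^2\tau+5t=\eta\tau/2+5t.
\]
Hence $\tau\le10t/\eta$, whichever term attains the maximum that defines it. It follows that
\[
Q(a,b)\le C_1L^4t,\qquad C_1=2420C_0^3.
\]

The third step returns to two draws. Let
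\[
F_t=\{(a,b)\in\cD^2:S(a,b)\le t,\ Q(a,b)>C_1L^4t\}.
\]
By the second step, no regular triple has both $(a,b)$ and $(a',b)$ in $F_t$. For independent draws from $P$, Jensen's inequality over $b$ gives
\[
\Pr\big((a,b)\in F_t\big)^2\le\Pr\big((a,b)\in F_t,\ (a',b)\in F_t\big)\le24\exp(-t).
\]
So $\Pr(F_t)\le5\exp(-t/2)$ for every $t>0$.

The theorem is trivial for $t<1$. Let $t\ge1$, and suppose a pair in $\cD^2$ has $Q>2C_1L^4\max\{S,t\}$. Take the least integer $j\ge0$ with $S\le t+j$. Then $t+j\le2\max\{S,t\}$, so the pair lies in $F_{t+j}$. Summing over $j$ gives the claim with $C=2C_1$, since $5/(1-\exp(-1/2))<13$.
\end{proof}

\subsection{Theorems 3 and 4}
The observed $T$ is a value that $T^*$ takes with positive probability, so it lies in the range of $V$. The Cauchy--Schwarz inequality and Lemma 2(a) give
\begin{equation}\label{wald}
S^2\le W\,\gamma'V\gamma\le C_0WQ.
\end{equation}

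\begin{proof}[Proof of Theorem 3]
By Theorem 1 and Markov's inequality, $\Pr(S\le2\cE)\le\exp(-\cE/2)$. Apply Theorem 2 with $t=2\cE$. Outside an event of probability at most $14\exp(-\cE/2)$, any data in $\cD^2$ satisfy $S>2\cE$ and $Q\le2C_1L^4S$. Then \eqref{wald} gives $W\ge\cE/(C_0C_1L^4)$. This proves (a).

Let $q$ attain the maximum in the definition of $\cE$. Rejection probabilities are continuous in the link probabilities, so the test in (b) rejects with probability at most $\alpha'$ under $q$. The laws $P\otimes P$ and $q\otimes q$ have Bhattacharyya affinity $\exp(-2\cE)$. Two laws with affinity $\beta$ are at total variation distance at most $\sqrt{1-\beta^2}$. This proves (b).

Under the first condition in (c), part (a) gives $W\to\infty$ in probability, and the test rejects once $W\ge k/\alpha$. If some tests have size tending to zero and power tending to one, then (b) forces $\cE\to\infty$. This gives the second claim.
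\end{proof}

\begin{proof}[Proof of Theorem 4]
For (a), fix $t$. With probability tending to one, the data lie in $\cD^2$ and $Q>2C_1L^4t$. By Theorem 2 and \eqref{wald}, with probability at least $1-13\exp(-t/2)-o(1)$,
\[
S\ge\frac{Q}{2C_1L^4}\qquad\text{and}\qquad W\ge\frac{Q}{4C_0C_1^2L^8}.
\]
Since $t$ is arbitrary, (a) follows.

For (b), take $c=1/(2C_0)$. Let $\tilde P=P(\cdot\mid\cD)$ and $\ell=\ln(1/P(\cD))$. Write $\tilde E$ for expectation over independent draws from $\tilde P$, and put $\kappa=\tilde E\operatorname{KL}(\tilde P\,\|\,K(z,\cdot))$.

Since $\tilde P(d)\le\exp(\ell)K(d,d)$, the identity in \eqref{key} gives $\tilde ES\ge2\kappa-2\ell$. Lemma 2(b) permits $\eta=2$. So \eqref{v4}, with $\tilde P$ in place of $P$ and $\eta=2$, has expectation at most one. Jensen's inequality then gives $2\tilde ES\le4C_0\tilde EQ+2\kappa$. Combining the two bounds yields $\kappa\le2C_0\tilde EQ+2\ell$.

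Some $q=K(z,\cdot)$ has $\operatorname{KL}(\tilde P\,\|\,q)\le\kappa$. By Jensen's inequality again,
\[
\exp(-\cE)\ge\exp(-\ell/2)\sum_d\sqrt{\tilde P(d)q(d)}\ge\exp(-\ell/2-\kappa/2).
\]
Hence $\cE\le C_0\tilde EQ+3\ell/2$.
\end{proof}

\subsection{Propositions 1 and 2}
\begin{proof}[Proof of Proposition 1]
Put $h=|\gamma|n$. The set of all networks has exposure at most $2h$, and $Q=\gamma^2\sum_{i,j,l}\Delta_{ij}^2\Delta_{il}^2M_{jl}^2$. Under any selection rule, link $e$ is forced to be present if $\varepsilon_e\le\mu_e-h$ and forced to be absent if $\varepsilon_e>\mu_e+h$. These events are independent across links and observations. The numbers $\Lambda(\mu_e\pm h)$ are within a factor $\exp(h)$ of $p_e$, and $1-\Lambda(\mu_e\pm h)$ are within the same factor of $1-p_e$.

Let $X$ count the ordered feasible triangles $(i,j,l)$ in which all three links are forced present in $D_1$, and $ij$ and $il$ are forced absent in $D_2$. Then $Q\ge\gamma^2X/4$ and $EX\ge\exp(-5h)\Theta$. Each indicator in $X$ is independent of all but at most $18n$ indicators, so $\operatorname{Var}X\le18nEX$. If $h$ is bounded and $\gamma^2\Theta\to\infty$, then $\Theta/n^2\to\infty$. Chebyshev's inequality gives $Q\to\infty$ in probability, and Theorem 4(a) gives the first claim.

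For $\Delta_e\ne0$, link $e$ must not be forced absent in one observation and not be forced present in the other. This has probability at most $2\exp(2h)p_e(1-p_e)$. For $M_e\ne0$, it must not be forced absent in at least one observation, which has probability at most $2\exp(h)p_e$. Thus $EQ\le8\exp(5h)\gamma^2\Theta$. Under the second set of conditions, Theorem 4(b) gives $\cE\to0$, and Theorem 3(b) gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition 2]
Consider one triad with feasible links $e$ and $f$, so that $c_e=d_f$ and $c_f=d_e$. Write $s_e=2d_e-1$. Define two games, one for each choice of sign, by
\[
u_e=\pm(d_f-\tfrac12),\qquad u_f=\pm(d_e-\tfrac12),
\]
and select uniformly among equilibria.

In the positive game, each of $(1,0)$ and $(0,1)$ is an equilibrium with probability $\Lambda(-1/2)^2$, and is then the only one. By symmetry $s_e$ and $s_f$ have mean zero, and $Es_es_f=r:=1-4\Lambda(-1/2)^2\in(0,1/2)$. Relabeling $d_f$ as $1-d_f$ shows that the negative game has correlation $-r$. Put $w_e=s_{e,1}s_{e,2}$ and $w_f=s_{f,1}s_{f,2}$. If one of the two games is chosen by a fair coin, the two observations have density $1+r^2w_ew_f$ with respect to the uniform law.

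Without externalities, a \emph{fair} link has $\mu_e=0$ and contributes the factor $1$ to this density. A \emph{frozen} link has $\mu_e=\pm\infty$ with a fair random sign and contributes $1+w_e$. Define two priors on the triad:
\begin{itemize}
\item The alternative prior uses a random game with probability $1/2$, freezes only $e$ with probability $1/4$, and freezes only $f$ with probability $1/4$.
\item The null prior freezes both links with probability $r^2/2$, each link alone with probability $1/4-r^2/2$, and neither with the remaining probability.
\end{itemize}
Outside the games, links that are not frozen are fair. Both priors give the density
\[
1+\tfrac14w_e+\tfrac14w_f+\tfrac12r^2w_ew_f.
\]

Apply the priors independently across triads. By continuity, a level-$\alpha$ test keeps its level at infinite pair effects. Its average power under the alternative prior is therefore at most $\alpha$. With prior probability $1-o(1)$, at least a quarter of the triads play a game, so some model with this property has power at most $\alpha+o(1)$. The distance $\cE$ is additive over independent triads, and each game contributes the same positive amount. Hence $\cE\ge c'N$. Replacing the infinite pair effects by large finite ones leaves $\cE$ unchanged and changes the power by an arbitrarily small amount.
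\end{proof}

\end{document}
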